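# Random Projections and the Uniform Consistency of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

No test of independence is uniformly consistent against alternatives separated in total variation. The binary expansion randomized ensemble test (BERET) avoids this obstacle by examining random projections only up to a finite depth. We determine when the depth restriction can be removed from the alternative. Let two random vectors have marginal densities in dimensions $p$ and $q$, and let their joint distribution be arbitrary. We prove that uniform consistency against the projection-averaged total variation is possible if and only if $1/p+1/q<1$, and that BERET then has this property. For every pair of bounded marginal densities with bounded supports, the minimax separation is then of exact order $n^{-\min(1/2,\,1-1/p-1/q)}$. The same formula holds with intrinsic dimensions for data on manifolds and regular fractals. One test with no tuning parameter attains all of these rates: the distance covariance permutation test with every distance replaced by its reciprocal.

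## 1 Introduction

Tests of independence that respond to general forms of dependence go back to Hoeffding (1948b). For random vectors, the available methods include distance covariance (Székely et al., 2007), kernel tests (Gretton et al., 2008), and tests that average over one-dimensional projections (Zhu et al., 2017; Huang and Huo, 2017).

Their consistency cannot be uniform in total variation. Zhang (2019, Theorem 2.2) showed that, at every sample size, a test is essentially powerless against some distribution far from independence. Berrett et al. (2021) proved a parallel result for the $L^2$ distance. One remedy is to assume a smooth joint density, and the minimax rates under such assumptions are known (Li and Yuan, 2019; Berrett et al., 2021; Albert et al., 2022; Kim et al., 2022). Another is to ask only about the first $d$ binary digits of the ranks (Zhang, 2019; Zhang et al., 2021). Lee, Zhang and Kosorok (2019) carried the second remedy to random vectors. Their procedure, BERET, averages a statistic of depth $d$ over random pairs of projections.

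The consistency theorem for BERET concerns dependence that is visible at a prescribed depth. It leaves open whether strong dependence between random projections can hide beyond every depth, as it does for two scalars. We show that the answer depends on the dimensions. Our separation is the full total variation distance from independence of a pair of projections, averaged over the directions. We place conditions only on the two marginal distributions, so the joint distribution may be rough or singular.

If $1/p+1/q<1$, a finite depth captures this quantity to any given accuracy, simultaneously for all joint distributions with the given marginals. Otherwise every test fails, including in the borderline case $p=q=2$. We also find the minimax separation up to constants, with a lower bound that holds for each regular pair of marginals. For bounded densities on bounded sets, the parametric rate holds exactly when $1/p+1/q\le1/2$.

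Our separation is a sliced divergence in the sense of Nadjahi et al. (2020). The closest measure of dependence is sliced mutual information (Goldfeld and Greenewald, 2021; Goldfeld et al., 2022). The rates in those papers concern estimation and assume regularity of the joint density.

Several ingredients are classical. The link between projections and reciprocal distances underlies Kaufman's (1968) proof of Marstrand's theorem, and the smoothing effect of projections is treated in Mattila (2015). Related energies have been used to compare two samples (Aslan and Zech, 2005; Knop et al., 2020). Our lower bounds draw on the shuffles of Kimeldorf and Sampson (1978), on random sign perturbations as in Paninski (2008), and on random Cantor sets as in Peres and Solomyak (2002). To our knowledge, the threshold for uniform consistency, the testing rates, and the optimality of the reciprocal distance test are new.

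Section 2 states the results and the testing procedure. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Proposed Method

### 2.1 Binary Expansions of Random Projections

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from a distribution $P$ on $\mathbb R^p\times\mathbb R^q$ with atomless marginals $\mu$ and $\nu$. Write $P^0=\mu\otimes\nu$, and let $\Pi(\mu,\nu)$ be the set of all distributions with these marginals. Let $S$ and $T$ be independent and uniform on the unit spheres of $\mathbb R^p$ and $\mathbb R^q$.

For a signed measure $\Delta$, let $\Delta_{s,t}$ be its image under $(x,y)\mapsto(s^Tx,t^Ty)$. We write $\|\cdot\|_1$ for the total variation norm and $\|\cdot\|_2$ for the $L^2$ norm of a density. Define
$$
\|\Delta\|_{\rm sl}=\tfrac12E\|\Delta_{S,T}\|_1,\qquad D(P)=\|P-P^0\|_{\rm sl}=E\,TV(P_{S,T},P^0_{S,T}).
$$
By continuity of characteristic functions, $D(P)=0$ only under independence. We study the problem
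$$
H_0:P=P^0\qquad\text{versus}\qquad H_1:D(P)\ge\delta. \tag{1}
$$

Transform $s^TX$ and $t^TY$ by their distribution functions and keep $d$ binary digits of each. Let $TV_d(s,t)$ be the total variation distance between the resulting $2^d\times2^d$ table and the uniform table, and put $D_d(P)=E\,TV_d(S,T)$. Dyadic squares generate the Borel sets, so $D_d(P)\uparrow D(P)$ for each $P$. Thus (1) is the projection-averaged binary expansion problem at unlimited depth.

We recall the statistic of Lee et al. (2019). A cross interaction is a product of digits, coded as $\pm1$, with at least one digit from each variable. Its symmetry statistic is its sum over the sample, computed from ranks. Let $\xi_{n,d}(s,t)$ be $n^{-1}$ times the sum of the squared symmetry statistics up to depth $d$. BERET draws $m$ independent pairs of directions and forms
$$
\zeta^m_{n,d}=\frac1m\sum_{j=1}^m\xi_{n,d}(S_j,T_j).
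$$
It rejects if the permutation $p$-value of $\zeta^m_{n,d}$ is below a fixed $\alpha_d>0$ for some $2\le d\le d_{\max}$, or if a distance correlation test rejects. We consider BERET with exact permutation $p$-values and without its preliminary marginal standardization.

### 2.2 Smoothing by Random Projections

Let $a,b>1$ and $L\ge2$. Our basic condition is that, for all closed balls,
$$
\mu\{B(x,r)\}\le Lr^a,\qquad \nu\{B(y,r)\}\le Lr^b. \tag{2}
$$
Let $\mathcal P$ be the class of all joint distributions whose marginals satisfy (2) and are supported in the balls of radius $L$ about the origin. We call such marginals *regular* if, for every $r\le1$, their supports can also be covered by at most $Lr^{-a}$ and $Lr^{-b}$ balls of radius $r$, respectively.

For large enough $L$, bounded densities on bounded sets are regular with $(a,b)=(p,q)$. Bounded densities on compact smooth manifolds and Ahlfors regular fractal measures are regular with their intrinsic dimensions. Put
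$$
\kappa=1-\frac1a-\frac1b,\qquad\gamma=\frac1{1-\kappa}.
$$
For $z=(x,y)$ and $z'=(x',y')$, define
$$
W(z,z')=\frac1{|x-x'|\,|y-y'|},\qquad \mathcal R(\Delta)=\iint W\,d\Delta\,d\Delta .
$$
Positive constants $c$ and $C$ may depend on $p,q,a,b,L$ and on the prescribed error probabilities.

**Lemma 1.** *Suppose $\kappa>0$. Let $Q$ be a measure of mass at most one whose marginals satisfy (2). Let $\Delta$ be a signed measure with $|\Delta|$ bounded by a multiple of $Q$.*

*(i) For all $z$ and $w>0$, we have $Q\{z':W(z,z')>w\}\le2Lw^{-\gamma}$. In particular, $\sup_z\int W(z,z')\,dQ(z')\le C$.*

*(ii) Almost every $\Delta_{s,t}$ has a square integrable density, and $\mathcal R(\Delta)=c_{p,q}E\|\Delta_{S,T}\|_2^2$ for a constant $c_{p,q}>0$.*

*(iii) If $\Delta$ is supported in $\{|x|,|y|\le L\}$, then $\|\Delta\|_{\rm sl}^2\le C\mathcal R(\Delta)$.*

Thus, when $\kappa>0$, the marginals alone force almost every pair of projections to have a joint density, however the vectors are coupled.

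### 2.3 The Threshold for Uniform Consistency

The first theorem requires no bound on the marginal densities or their tails.

**Theorem 1.** *Let $\mu$ and $\nu$ be any absolutely continuous distributions on $\mathbb R^p$ and $\mathbb R^q$, and let $0<\delta<1$.*

*(i) Suppose $1/p+1/q<1$. If $P_j\to P$ weakly in $\Pi(\mu,\nu)$, then $\|P_j-P\|_{\rm sl}\to0$. Moreover,*
$$
\sup_{P\in\Pi(\mu,\nu)}\{D(P)-D_d(P)\}\to0\qquad(d\to\infty).
$$
*There is a depth $d=d(\mu,\nu,\delta)$ such that BERET with fixed $d_{\max}\ge d$ has power at least*
$$
1-e^{-m\delta/16}-o(1)\qquad(n\to\infty),
$$
*uniformly in $m$ and in $P\in\Pi(\mu,\nu)$ with $D(P)\ge\delta$.*

*(ii) Suppose $1/p+1/q\ge1$. For every $n$ and every test $\varphi$,*
$$
\inf\{E_P\varphi:\ P\in\Pi(\mu,\nu),\ D(P)\ge\delta\}\le E_{P^0}\varphi .
$$

Part (i) includes a Cramér–Wold theorem in total variation. It also shows that BERET is uniformly consistent for (1) as $m,n\to\infty$, although (1) does not mention a depth. In the dimensions of part (ii), even knowledge of the marginals does not help.

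### 2.4 A Testing Procedure Without a Depth

Lemma 1 suggests estimating $\rho(P)=\mathcal R(P-P^0)$, which accounts for all directions and all resolutions at once. For $i\ne j$, let
$$
A_{ij}=|X_i-X_j|^{-1},\qquad B_{ij}=|Y_i-Y_j|^{-1}.
$$
Diagonal entries and entries for tied observations are set to zero. For $n\ge4$, define the *reciprocal distance covariance*
$$
\hat\rho_n=\frac1{(n)_4}\sum_{i,j,k,l\text{ distinct}}A_{ij}(B_{ij}-2B_{ik}+B_{kl})=\frac1{n(n-3)}\sum_{i\ne j}\tilde A_{ij}\tilde B_{ij}. \tag{3}
$$
Here $(n)_k$ is the falling factorial. The tilde denotes orthogonal projection onto the symmetric matrices with zero diagonal and zero row sums. The second equality is the usual algebraic identity for unbiased distance and kernel covariances (Song et al., 2012; Székely and Rizzo, 2014). It allows computation in time quadratic in $n$.

The test at level $\alpha$ is carried out as follows.

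*Step 1*: Compute $\hat\rho_n$.

*Step 2*: Recompute it after each of $N\ge2/\alpha$ independent uniform permutations of the $Y_i$.

*Step 3*: Let $N_+$ count the recomputed values that are at least $\hat\rho_n$. Reject if $(1+N_+)/(1+N)\le\alpha$.

**Theorem 2.** *The test has level $\alpha$ under every product distribution. Suppose $\kappa>0$, let $0<\beta<1$, and put*
$$
\epsilon_n=n^{-\min(\kappa,1/2)}.
$$
*There is a constant $C$ such that, for all $n\ge4$, the power is at least $1-\beta$ in each of the following cases.*

*(i) The marginals satisfy (2) and $\rho(P)\ge C\epsilon_n^2$.*

*(ii) $P\in\mathcal P$ and $D(P)\ge C\epsilon_n$.*

The procedure uses no depth or bandwidth, and no knowledge of $a$, $b$ or $L$. The theorem includes cases in which $\hat\rho_n$ has infinite variance.

### 2.5 Optimality and Interpretation

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\delta_n^*(\mu,\nu)$ be the infimum of those $\delta$ for which some test has size at most $\alpha$ at $\mu\otimes\nu$ and power at least $1-\beta$ on $\{P\in\Pi(\mu,\nu):D(P)\ge\delta\}$. The test may depend on the marginals. Write $\kappa_+=\max(\kappa,0)$.

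**Theorem 3.** *For every regular pair $(\mu,\nu)$ and all $n\ge4$,*
$$
c\,n^{-\min(\kappa_+,1/2)}\le\delta_n^*(\mu,\nu)\le C\,n^{-\min(\kappa_+,1/2)}.
$$

Hence, when $\kappa>0$, the reciprocal distance test is rate optimal at each regular pair of marginals. Not knowing the marginals or their dimensions costs only a constant. No logarithm appears at the transition $\kappa=1/2$.

Binary expansion methods also aim to describe the dependence they detect. Let $f_{s,t}$ be the density of $P_{s,t}$. It determines the tables at every depth, and the next theorem gives the cost of recovering it.

**Theorem 4.** *Suppose $\kappa>0$. There is an estimator with*
$$
\sup_{P\in\mathcal P}E\|\hat f_{S,T}-f_{S,T}\|_1\le Cn^{-\kappa/2}.
$$
*For every regular pair $(\mu,\nu)$ and every estimator, the supremum of this risk over $\Pi(\mu,\nu)$ is at least $cn^{-\kappa/2}$.*

For $0<\kappa\le1/2$, detecting dependence of size $\delta$ therefore takes order $\delta^{-1/\kappa}$ observations. Describing it to accuracy $\delta$ takes the square of that number.

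## 3 Examples

### 3.1 Shuffled Cubes

The following informal count explains the exponent, and Appendix A.4 makes it rigorous. Cut each of two unit cubes into $M$ equal subcubes and match the subcubes at random. A pair of projections sends the $M$ matched blocks into a table with about $M^{1/p}\times M^{1/q}$ cells.

Each cell receives about $M^\kappa$ blocks. If $\kappa>0$, the counts have relative fluctuations of order $M^{-\kappa/2}$, and this is the size of $D$. If $\kappa\le0$, the fluctuations do not average out. A sample reveals the dependence only when two observations share a block, which requires $n$ of order $\sqrt M$. This gives the separation $n^{-\kappa}$.

### 3.2 Euclidean and Directional Data

Table 1 lists the rates for bounded densities on bounded sets. The multivariate simulations of Lee et al. (2019) have $(p,q)=(2,1)$, where Theorem 1(ii) shows that some restriction on the alternative is unavoidable.

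**Table 1.** Minimax separation in problem (1).

| | $q=2$ | $q=3$ | $q=4$ | $q=5$ | $q=6$ |
|---|---|---|---|---|---|
| $p=2$ | $1$ | $n^{-1/6}$ | $n^{-1/4}$ | $n^{-3/10}$ | $n^{-1/3}$ |
| $p=3$ | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-5/12}$ | $n^{-7/15}$ | $n^{-1/2}$ |
| $p=4$ | $n^{-1/4}$ | $n^{-5/12}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

For two vectors that are each uniform on the unit sphere of $\mathbb R^p$, we have $a=b=p-1$. The separation does not tend to zero when $p=3$. It is $n^{-1/3}$ when $p=4$ and $n^{-1/2}$ when $p\ge5$.

### 3.3 Unbounded Marginals

Under (2) with $\kappa>0$, apply the Cauchy–Schwarz inequality on $[-\ell,\ell]^2$ and then Lemma 1(ii). This gives
$$
D(P)\le C\ell\,\rho(P)^{1/2}+\Pr(|X|>\ell)+\Pr(|Y|>\ell).
$$
For nonsingular normal marginals, take $\ell$ of order $\sqrt{\log n}$. Theorem 2(i) then gives power against every coupling with $D(P)\ge C\epsilon_n\sqrt{\log n}$, where $C$ depends on the marginals.

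## 4 Conclusion

Averaging over random projections removes the nonuniform consistency of independence testing exactly when $1/p+1/q<1$. In that range a finite binary expansion suffices for all joint distributions with given marginal densities, and reciprocal distances give a minimax test for regular marginals.

The averaging is essential. If $D$ is replaced by a maximum over directions, appending independent coordinates to a scalar counterexample restores the impossibility in every dimension. Also, $D$ can be much smaller than the total variation distance between $P$ and $P^0$. Sliced measures can lose sensitivity as the dimensions grow (Semenenko et al., 2025), and our constants depend on $p$ and $q$. We have not determined the exact rate of the rank-based BERET statistic, or whether the logarithm in Section 3.3 is needed.

## Appendix: Proofs

### A.1 Proof of Lemma 1

(i) Since $\gamma/a+\gamma/b=1$, the inequality $W>w$ forces $|x-x'|<w^{-\gamma/a}$ or $|y-y'|<w^{-\gamma/b}$. By (2), each event has measure at most $Lw^{-\gamma}$. The bound on the integral follows because $\gamma>1$.

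(ii) Let $G$ and $G'$ be independent standard normal vectors in $\mathbb R^p$ and $\mathbb R^q$, and let $\hat\Delta$ be the Fourier transform of $\Delta$. Define
$$
J_\Delta(u,v)=\iint e^{-(u^2|x-x'|^2+v^2|y-y'|^2)/2}\,d\Delta\,d\Delta=E|\hat\Delta(uG,vG')|^2. \tag{4}
$$
Part (i) justifies Fubini's theorem, which gives
$$
\int_{\mathbb R^2}J_\Delta=2\pi\mathcal R(\Delta). \tag{5}
$$
Write $G=|G|S$ and $G'=|G'|T$, and rescale $u$ and $v$. The same integral equals
$$
E|G|^{-1}\;E|G'|^{-1}\;E\int_{\mathbb R^2}|\hat\Delta(uS,vT)|^2\,du\,dv .
$$
The first two factors are finite because $p,q\ge2$. The function $(u,v)\mapsto\hat\Delta(us,vt)$ is the Fourier transform of $\Delta_{s,t}$, so Plancherel's theorem proves (ii).

The same calculation for one vector gives the classical identity
$$
\iint|x-x'|^{-1}\,d\lambda\,d\lambda=c_pE\|\lambda_S\|_2^2, \tag{6}
$$
where $\lambda$ is a finite positive measure for which the left side is finite, and $\lambda_s$ is its projection.

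(iii) Apply the Cauchy–Schwarz inequality on $[-L,L]^2$ and use (ii). ∎

### A.2 Proof of Theorem 1

For part (ii) we use the following lemma.

**Lemma A.1.** *If $1/p+1/q\ge1$, the uniform distributions on $[0,1]^p$ and $[0,1]^q$ have a coupling $P^*$ such that $P^*_{s,t}$ is singular with respect to Lebesgue measure for almost every $(s,t)$.*

*Proof.* If $p=1$, split the binary digits of $X$ into $q$ sequences and use them as the coordinates of $Y$. Every $P^*_{s,t}$ is then carried by the graph of a measurable function. The case $q=1$ is symmetric.

Let $p=q=2$, and start from the single block $[0,1]^2\times[0,1]^2$. Given a block, cut each of its two factors into 16 equal closed squares. Match the two families by a uniform random bijection, independently for different blocks. The 16 matched products are blocks of the next generation.

In generation $j$, each grid square of side $4^{-j}$ occurs once as a first factor and once as a second factor. The uniform distribution on the union $\Gamma_j$ of the blocks is therefore a coupling. Let $P^*$ be a weak limit of these couplings. It is supported on $\Gamma=\bigcap_j\Gamma_j$.

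Fix lines $\ell=\{s^Tx=u\}$ and $\ell'=\{t^Ty=v\}$ that contain no grid vertex of any generation. For each $(s,t)$, this holds for almost every $(u,v)$. Such a line meets at most $2k-1$ squares of a $k\times k$ grid. Let $N_j$ count the blocks of generation $j$ that meet $\ell\times\ell'$. A given product of grid squares is a block with probability $16^{-j}$, so
$$
EN_j\le(2\cdot4^j)^2\,16^{-j}=4 .
$$

Within a block, each line meets at most 7 of the 16 subsquares. Hence some bijection leaves no new block meeting $\ell\times\ell'$. Given the first $j$ generations, the probability that $N_{j+1}=0$ is thus at least $(16!)^{-N_j}$.

The probabilities $e_j=\Pr(N_j>0)$ decrease to a limit $e_\infty$. For every $K$,
$$
e_j-e_{j+1}\ge(16!)^{-K}\Pr(0<N_j\le K)\ge(16!)^{-K}(e_\infty-4/K).
$$
Letting $j\to\infty$ and then $K\to\infty$ gives $e_\infty=0$. By Fubini's theorem, for almost every realization the projection of $\Gamma$ is a null set for almost every $(s,t)$. Fix one such realization. ∎

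We now prove the theorem.

(i) Let $P_j\to P$ weakly in $\Pi(\mu,\nu)$, and fix $\varepsilon>0$. Choose bounded sets $F$ and $F'$ on which the respective marginal densities are bounded, with $\mu(F),\nu(F')\ge1-\varepsilon$. Let $Q_j$ and $Q$ be the restrictions of $P_j$ and $P$ to $F\times F'$. Their marginals satisfy (2) with $(a,b)=(p,q)$ and a common $L$.

The indicators of $F$ and $F'$ can be approximated in $L^1(\mu)$ and $L^1(\nu)$ by continuous functions with values in $[0,1]$. The marginals of $P_j$ are fixed, so the approximation errors are uniform in $j$. It follows that $Q_j\to Q$ weakly.

For fixed $\tau$, the kernel $W\wedge\tau$ is bounded and continuous, so its contribution to $\mathcal R(Q_j-Q)$ tends to zero. By Lemma 1(i), the remaining contribution is at most $C\tau^{1-\gamma}$. Thus $\mathcal R(Q_j-Q)\to0$. Lemma 1(iii) gives $\limsup_j\|P_j-P\|_{\rm sl}\le2\varepsilon$, which proves the first claim.

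On $\Pi(\mu,\nu)$ the quantile grids do not depend on $P$. Both $D$ and $D_d$ are therefore Lipschitz for $\|\cdot\|_{\rm sl}$, and hence weakly continuous. The set $\Pi(\mu,\nu)$ is weakly compact, so Dini's theorem shows that $D_d\uparrow D$ uniformly.

Choose $d\ge2$ with $\sup(D-D_d)\le\delta/2$. Let $\chi^2(s,t)$ be the sum of the squared means of the cross interactions up to depth $d$. By Parseval's identity, this is the chi-square divergence of the table from the uniform table. Hence $\chi^2(s,t)\ge4TV_d(s,t)^2$.

If $D(P)\ge\delta$, the variables $TV_d(S_j,T_j)\in[0,1]$ have mean at least $\delta/2$. By Chernoff's inequality, their average is at least $\delta/4$ with probability at least $1-e^{-m\delta/16}$. On that event,
$$
\frac1m\sum_j\chi^2(S_j,T_j)\ge\delta^2/4 .
$$

Using ranks changes the first $d$ digits of an observation only if its probability transform lies within the Kolmogorov–Smirnov error, plus $1/n$, of a multiple of $2^{-d}$. The expected fraction of such observations is distribution-free and tends to zero. Together with Chebyshev's inequality, this gives
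$$
E\,|\xi_{n,d}(s,t)/n-\chi^2(s,t)|\to0
$$
uniformly in $P$, $s$ and $t$. Thus $\zeta^m_{n,d}/n\ge\delta^2/8$ with probability at least $1-e^{-m\delta/16}-o(1)$.

After a uniform permutation, each $\xi_{n,d}$ has its distribution under independence. The permutation mean of $\zeta^m_{n,d}/n$ is therefore a deterministic sequence that does not depend on $m$ and tends to zero. By Markov's inequality, for large $n$ the $p$-value is below $\alpha_d$ whenever $\zeta^m_{n,d}/n\ge\delta^2/8$.

(ii) Put $\varepsilon=(1-\delta)/2$. Choose finite mixtures $\mu'$ and $\nu'$ of uniform distributions on cubes with $TV(\mu,\mu')\le\varepsilon$ and $TV(\nu,\nu')\le\varepsilon$.

Let $\omega$ be uniform on $[0,1]^q$, and shift the second vector of $P^*$ by $\omega$ modulo one. The shifted measure is a coupling made of finitely many translated pieces of $P^*$. Its average over $\omega$ is the product measure. Translate and rescale it onto each product of a cube of $\mu'$ and a cube of $\nu'$, and mix with the product weights. We obtain $Q_\omega\in\Pi(\mu',\nu')$ with almost all projections singular and with $E_\omega Q_\omega=\mu'\otimes\nu'$.

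Let $P'=M^{-1}\sum_{l=1}^MQ_{\omega_l}$, with independent $\omega_l$. Almost all of its projections are still singular. With probability at least $1-n^2/M$, the $n$ observations come from different components. Consequently
$$
TV\{E(P')^{\otimes n},(\mu'\otimes\nu')^{\otimes n}\}\le n^2/M .
$$

Maximal couplings provide Markov kernels that carry $\mu'$ to $\mu$ and $\nu'$ to $\nu$, each moving its input with probability at most $\varepsilon$. Apply them independently to the two vectors. They send $\mu'\otimes\nu'$ to $P^0$, and they send $P'$ to some $P\in\Pi(\mu,\nu)$ with $TV(P,P')\le2\varepsilon$.

Every $P^0_{s,t}$ has a density, so $D(P)\ge1-2\varepsilon=\delta$. Markov kernels do not increase total variation, so the average of $E_P\varphi$ over the $\omega_l$ is at most $E_{P^0}\varphi+n^2/M$. Let $M\to\infty$. ∎

### A.3 Proof of Theorem 2

The proof rests on two lemmas. Both assume only (2) and $\kappa>0$. Write $\Delta=P-P^0$ and $\rho=\rho(P)$.

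**Lemma A.2.** $E|\hat\rho_n-\rho|\le C(\sqrt{\rho/n}+\epsilon_n^2)$.

*Proof.* The statistic $\hat\rho_n$ is a U-statistic of order four. Its symmetrized kernel $h$ is a fixed linear combination of products $F=A_{ij}B_{kl}$. The products $A_{12}B_{12}$, $A_{12}B_{13}$ and $A_{12}B_{34}$ have means $\iint W\,dP\,dP$, $\iint W\,dP\,dP^0$ and $\iint W\,dP^0dP^0$. Hence $Eh=\rho$.

*The linear term.* Put $g(z)=\int W(z,z')\,d\Delta(z')$, which is bounded by Lemma 1(i). Conditioning on each argument of the kernel in turn shows that the Hájek projection of $\hat\rho_n-\rho$ is the centered sample mean of
$$
2\Big\{g(x,y)-\int g(x,y')\,d\nu(y')-\int g(x',y)\,d\mu(x')\Big\}.
$$
Let $Q$ be $P$ or $P^0$. The quadratic form $\mathcal R$ is nonnegative by Lemma 1(ii), so
$$
\int g^2dQ=\iint W\,d\Delta\,d(gQ)\le\rho^{1/2}\,\mathcal R(gQ)^{1/2}.
$$
The inequality $2|g(z)g(z')|\le g(z)^2+g(z')^2$ and Lemma 1(i) give $\mathcal R(gQ)\le C\int g^2dQ$. Hence $\int g^2dQ\le C\rho$. By Jensen's inequality, the Hájek projection has variance at most $C\rho/n$.

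*The remainder.* For a symmetric kernel $k$ of order four, let $r_n(k)$ be its centered U-statistic minus its Hájek projection. This is linear in $k$. The triangle inequality and the variance formula of Hoeffding (1948a) give, respectively,
$$
E|r_n(k)|\le CE|k|,\qquad E|r_n(k)|\le Cn^{-1}(Ek^2)^{1/2}.
$$
The union bound in Lemma 1(i) also shows that $\Pr(F>w)\le2Lw^{-\gamma}$ for every product $F$. Splitting $F=(F\wedge\tau)+(F-\tau)_+$, we obtain
$$
E|r_n(h)|\le Cn^{-1}\max_F\{E(F\wedge\tau)^2\}^{1/2}+C\tau^{1-\gamma}. \tag{7}
$$
If $\kappa>1/2$, then $\gamma>2$, and $\tau=\infty$ gives the bound $C/n$. If $\kappa<1/2$, then $E(F\wedge\tau)^2\le C\tau^{2-\gamma}$, and $\tau=n^{2/\gamma}$ gives $Cn^{-2\kappa}$.

*The case $\kappa=1/2$.* Take $\tau=n$. Here $a,b>2$, so $E|x-X|^{-2}$ and $E|y-Y|^{-2}$ are bounded uniformly in $x$ and $y$. Hence $EF^2\le C$ unless $\{i,j\}=\{k,l\}$. For the remaining product, define
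$$
H(z,z')=\int_{\mathbb R^2}(|uv|\wedge n)\,e^{-(u^2|x-x'|^2+v^2|y-y'|^2)/2}\,du\,dv .
$$
Rescaling $u$ and $v$ shows that $c(W\wedge n)^2\le H\le4W^2$. By (4), $J_P\le2J_\Delta+2J_{P^0}$. Therefore (5) gives
$$
\iint H\,dP\,dP=\int(|uv|\wedge n)J_P\le4\pi n\rho+8\iint W^2\,dP^0dP^0\le C(n\rho+1).
$$
The right side of (7) is then at most $C(\sqrt{\rho/n}+1/n)$. ∎

**Lemma A.3.** *Let $V_n$ be the second moment of the permuted statistic, given the data. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\Pr(V_n>C_\varepsilon\epsilon_n^4)\le\varepsilon$, uniformly in $n\ge4$ and $P$.*

*Proof.* Let $\sigma_A=\sum_{i\ne j}\tilde A_{ij}^2$, and define $\sigma_B$ likewise. Since the row sums vanish, the sums over distinct indices satisfy
$$
\sum\tilde A_{ij}\tilde A_{ik}=-\sigma_A,\qquad\sum\tilde A_{ij}\tilde A_{kl}=2\sigma_A,
$$
and similarly for $\tilde B$. For a uniform permutation $\pi$, expanding the square gives
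$$
E_\pi\Big(\sum_{i\ne j}\tilde A_{ij}\tilde B_{\pi(i)\pi(j)}\Big)^2=\sigma_A\sigma_B\Big\{\frac2{(n)_2}+\frac4{(n)_3}+\frac4{(n)_4}\Big\}=\frac{2\sigma_A\sigma_B}{n(n-3)}.
$$
Orthogonal projection does not increase norms, so $V_n\le Cn^{-6}\sum A_{ij}^2\sum B_{ij}^2$.

If $a,b>2$, both sums have expectation at most $Cn^2$, and $V_n=O_P(n^{-2})$. Otherwise we may assume $a\le2$, and then $b>2$ and $\kappa<1/2$. Since $\gamma<a\le2$,
$$
E\Big(\sum A_{ij}^2\Big)^{\gamma/2}\le\sum EA_{ij}^\gamma\le Cn^2 .
$$
Thus $V_n=O_P(n^{4/\gamma-4})=O_P(n^{-4\kappa})$. These bounds come from Markov's inequality and are uniform. ∎

We now prove the theorem. The level follows from exchangeability of the observed and permuted statistics.

Suppose $\rho\ge K\epsilon_n^2$ with $K\ge1$. Since $n^{-1}\le\epsilon_n^2$, Lemma A.2 gives $\Pr(\hat\rho_n<\rho/2)\le CK^{-1/2}$. On the event that $\hat\rho_n\ge\rho/2$ and $V_n\le C_\varepsilon\epsilon_n^4$, a permuted statistic reaches $\hat\rho_n$ with conditional probability at most $4C_\varepsilon/K^2$.

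Failure to reject requires $N_+>\alpha(N+1)-1\ge\alpha N/2$. By Markov's inequality, the type II error is at most
$$
CK^{-1/2}+\varepsilon+\frac{8C_\varepsilon}{\alpha K^2}.
$$
Taking $\varepsilon=\beta/2$ and $K$ large proves (i). Part (ii) follows from Lemma 1(iii). ∎

### A.4 Proof of Theorem 3

The upper bound follows from Theorem 2 when $\kappa>0$ and is trivial otherwise. For the lower bound we construct shuffles with the prescribed marginals.

*Blocks.* Let $M\ge L$ be an integer, and put $r=(L/M)^{1/a}$. Partition the support of $\mu$ into at most $M$ sets $F$, each contained in a ball of radius $r$. List $\lfloor2M\mu(F)\rfloor$ copies of each conditional distribution $\mu(\cdot\mid F)$. The list has at least $M$ entries. Keep $M$ of them, denoted $\mu_1,\dots,\mu_M$. Then
$$
\bar\mu:=\frac1M\sum_i\mu_i\le2\mu,\qquad\mu_i\{B(x,\theta r)\}\le2L^2\theta^a\quad(\theta>0). \tag{8}
$$

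By (8), at least half of the mass of $\mu_i$ lies at distance at least $cr$ from its mean $m_i$. Its covariance matrix therefore has an eigenvalue $\lambda_i\ge cr^2$, with a unit eigenvector $e_i$. Put
$$
\psi_i(x)=e_i^T(x-m_i)/(2r).
$$
Under $\mu_i$, this function has mean zero and absolute value at most one. Construct $r'$, $\nu_j$, $\bar\nu$ and $\psi'_j$ from $\nu$ in the same way.

*Alternatives.* For a uniform permutation $\pi$ of $\{1,\dots,M\}$ and independent uniform signs $\sigma_i$, define
$$
P_{\pi,\sigma}=\Big(P^0-\frac14\bar\mu\otimes\bar\nu\Big)+\frac1{4M}\sum_{i=1}^M\{1+\sigma_i\psi_i(x)\psi'_{\pi(i)}(y)\}\,\mu_i\otimes\nu_{\pi(i)} . \tag{9}
$$
The first term is nonnegative by (8), and $P_{\pi,\sigma}\in\Pi(\mu,\nu)$.

Let $g_i$ be the density of the projection of $\psi_i\mu_i$ in direction $s$. Let $h_j$ be that of $\psi'_j\nu_j$ in direction $t$. These densities exist for almost all directions by (6) and (8), because $a,b>1$. The projected density of (9) is a term that does not involve $\sigma$, plus
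$$
\frac14\sum_i\sigma_iw_i(u,v),\qquad w_i(u,v)=M^{-1}g_i(u)h_{\pi(i)}(v). \tag{10}
$$

**Lemma A.4.** *With the expectation taken over $S$, $T$ and $\pi$,*
$$
E\iint\Big(\sum_iw_i^2\Big)^{1/2}du\,dv\ge cM^{-\kappa_+/2}.
$$

*Proof.* Let $f_i$ and $\bar f$ be the projected densities of $\mu_i$ and $\bar\mu$, so that $|g_i|\le f_i$. By (2), (6) and (8),
$$
E\|f_i\|_2^2\le C/r,\qquad E\|\bar f\|_2^2\le C .
$$
Integrating $g_i$ against $(u-s^Tm_i)/(2r)$ gives $\|g_i\|_1\ge\lambda_i|s^Te_i|/(4r^2)$. Hence $E\|g_i\|_1\ge c_0$ for a constant $c_0>0$.

Put $\tilde g_i=|g_i|\,1\{f_i\le K/r,\ \bar f\le K\}$. The average mass removed satisfies
$$
\frac1M\sum_iE\int(|g_i|-\tilde g_i)\le\frac r{KM}\sum_iE\|f_i\|_2^2+\frac1KE\|\bar f\|_2^2\le\frac CK .
$$
Fix $K$ so that this is at most $c_0/2$, and let $\Phi=(r/M)\sum_i\tilde g_i^2$. Then $\Phi\le K^2$. Each $\tilde g_i$ is supported on an interval of length $2r$, so the Cauchy–Schwarz inequality gives $E\int\Phi\ge c_0^2/8$. Define $\tilde h_j$ and $\Psi$ in the same way, with $c_0$ and $K$ chosen to serve both marginals.

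Fix $s,t,u,v$, and set
$$
z_{ij}=M^{-2}\tilde g_i(u)^2\tilde h_j(v)^2,\qquad Z=\sum_iz_{i\pi(i)},\qquad\eta=\frac1{Mrr'}=L^{\kappa-1}M^{-\kappa}.
$$
Then $Z\le\sum_iw_i^2$ and $z_{ij}\le K^4\eta^2$. Also $E_\pi Z=\eta\,\Phi(u)\Psi(v)\le K^4\eta$. It follows that
$$
E_\pi\{Z\mid\pi(i)=j\}\le z_{ij}+2E_\pi Z\le K^4(\eta^2+2\eta).
$$
Jensen's inequality now gives
$$
E_\pi\sqrt Z=\frac1M\sum_{z_{ij}>0}z_{ij}\,E_\pi\{Z^{-1/2}\mid\pi(i)=j\}\ge\frac{\Phi(u)\Psi(v)}{K^2}\sqrt{\frac\eta{\eta+2}} .
$$
Integrate over $u$ and $v$, and average over the independent directions. ∎

*Separation.* If $\xi$ is a symmetric random variable, then $E|x+\xi|\ge E|\xi|$ for every $x$. Khintchine's inequality states that $E_\sigma|\sum_i\sigma_iw_i|\ge(\sum_iw_i^2/3)^{1/2}$. Applying these facts to (10) and using Lemma A.4, we get
$$
E\,D(P_{\pi,\sigma})\ge2c_1M^{-\kappa_+/2}
$$
for a constant $c_1>0$.

Reveal the pairs $(\pi(i),\sigma_i)$ one at a time. The completions of two different outcomes of one step can be coupled, by a transposition, so that they differ in at most two blocks. This changes (9) by at most $1/(2M)$ in total variation distance. The Doob martingale of $D(P_{\pi,\sigma})$ thus has increments bounded by $1/(2M)$, and the variance is at most $1/(4M)$. Chebyshev's inequality gives
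$$
\Pr\{D(P_{\pi,\sigma})<c_1M^{-\kappa_+/2}\}\le CM^{\kappa_+-1}. \tag{11}
$$
This tends to zero as $M\to\infty$, because $\kappa_+<1$.

*Indistinguishability.* Under both $P^0$ and (9), an observation comes from the normalized first term of (9) with probability $3/4$. Otherwise it comes from a block with latent indices $(I,J)$. These indices are independent and uniform under $P^0$, whereas $J=\pi(I)$ under (9).

Condition on the set of observations that come from blocks. Under $P^0$, condition further on the $I$'s being distinct and the $J$'s being distinct. Under the mixture over $(\pi,\sigma)$, condition on the $I$'s being distinct. The two conditional distributions of the sample agree, because each sign is used at most once and averages out. Both events have probability at least $1-n^2/M$, so
$$
TV\{EP_{\pi,\sigma}^{\otimes n},(P^0)^{\otimes n}\}\le n^2/M . \tag{12}
$$

Choose $\varepsilon>0$ with $(\alpha+\varepsilon)/(1-\varepsilon)<1-\beta$. Take $M=K'n^2$, with an integer $K'\ge L$ so large that (11) and (12) are both at most $\varepsilon$ for all $n$. A test of size at most $\alpha$ then has power below $1-\beta$ at some $P_{\pi,\sigma}$ with $D(P_{\pi,\sigma})\ge c_1M^{-\kappa_+/2}$. Hence $\delta_n^*\ge cn^{-\kappa_+}$.

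*The parametric bound.* Define $\psi$ and $\psi'$ from $\mu$ and $\nu$ as the functions $\psi_i$ were defined, with $L$ in place of $r$. Let $P_\theta=\{1+\theta\psi(x)\psi'(y)\}P^0$ for $0<\theta\le1$. The linear test function used in Lemma A.4 shows that $D(P_\theta)\ge c\theta$. The Kullback–Leibler divergence of $P_\theta^{\otimes n}$ from $(P^0)^{\otimes n}$ is at most $n\theta^2$. Taking $\theta$ to be a small multiple of $n^{-1/2}$ and applying Pinsker's inequality gives $\delta_n^*\ge cn^{-1/2}$. ∎

### A.5 Proof of Theorem 4

*Upper bound.* Restrict the empirical characteristic function of $(s^TX,t^TY)$ to the rectangle $|u|\le n^{1/a}$, $|v|\le n^{1/b}$. Invert it, and set the result to zero outside $[-L,L]^2$. By Plancherel's theorem, the variance contributes at most $Cn^{1/a+1/b-1}=Cn^{-\kappa}$ to the squared $L^2$ risk.

For the bias, put $\Lambda(u)=E\int|\hat P(uS,vT)|^2dv$, an even function of $u$. The density of $|G|$ is bounded below on $[1,2]$, so (4) gives
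$$
\int_\lambda^{2\lambda}\Lambda(u)\,du\le C\lambda\int J_P(\lambda,v)\,dv=C\lambda\,E\,\frac{e^{-\lambda^2|X-X'|^2/2}}{|Y-Y'|},
$$
where $(X',Y')$ is an independent copy of $(X,Y)$. By (2), for every $r>0$,
$$
E\,\frac{1\{|X-X'|\le r\}}{|Y-Y'|}\le L\int_0^\infty\min(r^a,w^{-b})\,dw=Cr^{a(1-1/b)} .
$$
Write $e^{-\lambda^2x^2/2}=\int_0^\infty1\{x\le\theta/\lambda\}\,\theta e^{-\theta^2/2}d\theta$ for $x\ge0$. We obtain
$$
\int_\lambda^{2\lambda}\Lambda\le C\lambda^{1-a+a/b}=C\lambda^{-a\kappa}.
$$
Summing over $\lambda=2^jn^{1/a}$, $j\ge0$, bounds the contribution of the frequencies $|u|>n^{1/a}$ by $Cn^{-\kappa}$. The frequencies $|v|>n^{1/b}$ are handled symmetrically. The Cauchy–Schwarz inequality on $[-L,L]^2$ then gives the $L^1$ bound.

*Lower bound.* Use the prior (9) with $M=\lceil L\rceil n$. Give the estimator the permutation $\pi$, the latent indices of all observations, and the signs of the blocks that were used. Let $\mathcal U$ be the set of unused indices. Their signs remain independent and uniform.

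By symmetry and Khintchine's inequality applied to (10), the Bayes risk is at least
$$
c\,E\iint\Big(\sum_{i\in\mathcal U}w_i^2\Big)^{1/2}\ge c\,E\iint\frac{\sum_{i\in\mathcal U}w_i^2}{(\sum_iw_i^2)^{1/2}},
$$
with $0/0=0$. The set $\mathcal U$ is independent of $(\pi,S,T)$ and contains each index with probability at least $1/2$. Lemma A.4 bounds the last expression below by $cM^{-\kappa/2}$, which is of order $n^{-\kappa/2}$. ∎
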